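# How much can a larger neighborhood improve distributed admission control under the 2-hop interference model?

Claude

*Autonomous unpublished manuscript*

## Abstract

In distance-$d$ admission control, each node of a wireless network tests only the demands of the links within $d$ hops of it. Ganesan analyzed the case $d=1$ under the 2-hop interference model and asked how performance depends on $d$. This question is studied here for networks of maximum degree $\Delta$ with arbitrary demands. For $d=1$, the worst-case loss against a centralized algorithm is exactly $2\Delta-1$. For every $d\ge2$ and all sufficiently large $\Delta$, it lies between
$$\frac{\Delta-1}{2\ln(2\Delta-2)}\qquad\text{and}\qquad\frac{\Delta}{(\ln\Delta)^{1/10}}.$$
Thus no radius improves the worst case by more than a logarithmic factor, and radius $2$ already improves it by a power of the logarithm. The main work is the upper bound, which shows that the lower bound is correct up to the exponent of the logarithm. The exponent itself is not determined.

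## 1. Introduction

A wireless network that promises bandwidth to its links must decide whether all the promises can be kept. Since nearby links cannot transmit together, this is a fractional coloring problem on the whole network. A distributed algorithm solves the problem in a small ball around each node and leaves a safety margin for what it cannot see.

Under the 1-hop interference model, the margin needed at radius $d$ is a factor of at most $(2d+3)/(2d+2)$ [10]. For the 2-hop model, which describes IEEE 802.11 networks, Ganesan [9] showed that the margin at radius $1$ is unbounded, and proposed studying larger radii. The present paper determines what a larger radius can achieve, up to the exponent of a logarithm.

### 1.1. System Model and Problem Formulation

A network is a finite simple graph $G=(V,L)$ of nodes and links. Two distinct links *interfere* if an endpoint of one is equal or adjacent to an endpoint of the other. A set of pairwise noninterfering links is an *induced matching*.

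A *demand vector* is a function $\tau:L\to\mathbb R_{\ge0}$. A schedule for $\tau$ assigns durations to induced matchings so that each link $e$ is active for total time at least $\tau(e)$. The least total duration is denoted $T^*(\tau)$, and $\tau$ is *feasible* if $T^*(\tau)\le1$. Equivalently, some random induced matching $I$, possibly empty, satisfies $\Pr[e\in I]=\tau(e)$ for all $e$.

Let $G_v^d$ be the subgraph induced by the nodes within distance $d$ of $v$. Two of its links interfere in $G_v^d$ exactly when they interfere in $G$. Write $T^*(G_v^d,\tau)$ for the value of $T^*$ on the restriction of $\tau$ to these links. Restrictions are always extended by zero.

**Definition 1.** Put
$$T_d^*(\tau)=\max_{v\in V}T^*(G_v^d,\tau),\qquad \beta_d(G)=\sup_{\tau\ne0}\frac{T^*(\tau)}{T_d^*(\tau)}.$$
Let $B_d(\Delta)$ be the supremum of $\beta_d(G)$ over networks of maximum degree at most $\Delta$.

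The invariant $\beta(G)$ of [9] is $\beta_1(G)$. Both $\beta_d(G)$ and $B_d(\Delta)$ are nonincreasing in $d$.

### 1.2. Summary of Results

1. *The exact loss at radius one.* $B_1(\Delta)=2\Delta-1$ (Theorem 4).

2. *A limit for every radius.* For all $d\ge1$ and $\Delta\ge3$, $B_d(\Delta)\ge(\Delta-1)/(2\ln(2\Delta-2))$ (Theorem 5). This applies to every deterministic distance-$d$ admission rule, even one that knows the whole topology.

3. *Radius two reaches the limit, up to the exponent of the logarithm.* For sufficiently large $\Delta$, $B_2(\Delta)\le\Delta/(\ln\Delta)^{1/10}$ (Theorem 6).

The first two results follow from one short construction, together with a classical theorem of Bollobás. The third is the main contribution. For unit demands it says that, for large $\Delta$, if every induced ball of radius $2$ has fractional strong chromatic index at most $k$, then the whole graph has fractional strong chromatic index at most $k\Delta/(\ln\Delta)^{1/10}$.

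Section 2 discusses earlier work, Section 3 describes the algorithm, and Section 4 proves the bounds. Section 5 lists what remains open.

## 2. Related Work

The closest work is [9], where $\beta_1(G)$ is bounded by the imperfection ratio of the conflict graph times a covering parameter, and is computed for certain cycles. Larger radii are not analyzed there. The standard row constraints [11] give a loss of $O(\Delta)$.

Logarithmic improvements on greedy coloring are known when neighborhoods are $r$-colorable. They go back to Alon [1] and Johansson [12], with recent fractional versions by Dhawan [8] and Davies [6]. If $T_2^*(\tau)\le1/2$ and every positive demand is at least $1/r$, then [6, Theorem 4], applied to the conflict graph, gives
$$T^*(\tau)=O\!\left(\frac{\Delta\ln(2r)}{\ln\Delta}\right).$$
This does not improve the order $\Delta$ once $r$ is a power of $\Delta$, as happens for uniform demands. The bound for graphs with bounded clique number [7] has a similar limitation, because the links at a node form a clique in the conflict graph. Theorem 6 places no lower bound on the positive demands.

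Mahdian [13] bounded the strong chromatic index by $O(\Delta^2/\ln\Delta)$ for $C_4$-free graphs. Bi, Bradshaw, Dhawan and Xu [4] treat $K_{t,t}$-free graphs for fixed $t$. No subgraph is forbidden here.

Several tools below are borrowed. Lemma 3 is the weighted Caro–Wei argument. Reweighting a neighborhood by a random local color class is Johansson's device [12]; see also [6, 8]. The entropy argument in Lemma 11 is known as pinning or correlation rounding [3, 14, 15]. The maximizing partition in Section 4.4 is related to the use of spread families in [2].

## 3. A Distributed Algorithm

The algorithm is that of [9] with a general radius. Node $v$ computes $T^*(G_v^d,\tau)$ and accepts if this value is at most a threshold. The demand is admitted if every node accepts.

More generally, a *distance-$d$ rule* lets the verdict of $v$ be any function of the graph $G$ and the demands in $G_v^d$. Such a rule has *factor* $\rho$ if it admits only feasible vectors and admits every $\tau$ with $T^*(\tau)\le1/\rho$.

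**Lemma 2.** *The least factor of a distance-$d$ rule on $G$ is $\beta_d(G)$.*

*Proof:* The threshold $1/\beta_d(G)$ gives factor $\beta_d(G)$. Conversely, take a rule of factor $\rho$ and suppose $T_d^*(\tau)\le1/\rho$. The restriction of $\tau$ to $G_v^d$ must be admitted, and $v$ cannot distinguish it from $\tau$. Hence every node accepts $\tau$, so $T^*(\tau)\le1$. This gives $\beta_d(G)\le\rho$. ∎

## 4. Performance Analysis

Throughout, $G$ has maximum degree at most $\Delta$.

### 4.1. Preliminaries

Let $N[e]$ consist of $e$ and the links that interfere with it. For $w:L\to\mathbb R_{\ge0}$, write
$$w(F)=\sum_{e\in F}w(e),\qquad |w|=w(L),\qquad Q(w)=\sum_{e\in L}\ \sum_{f\in N[e]}w(e)w(f).$$
The *load* of $w$ at a node is the total weight of the incident links. At most $2\Delta$ nodes are equal or adjacent to an endpoint of $e$, and every link of $N[e]$ meets one of them.

**Lemma 3.** *For every $w:L\to\mathbb R_{\ge0}$:*

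*(a) $T^*(w)\le\max_e w(N[e])$.*

*(b) For every $t\ge0$, the support of $w$ contains an induced matching of size at least $2t|w|-t^2Q(w)$.*

*Proof:* Give each link $e$ in the support an independent exponential clock of rate $w(e)$. Select $e$ if its clock rings first in $N[e]$. The selected links form an induced matching that contains $e$ with probability $w(e)/w(N[e])$. This proves (a). For (b), sum these probabilities and use $1/y\ge2t-t^2y$ for $y>0$. ∎

### 4.2. Lower Bounds

Let $\Gamma$ be a graph of maximum degree at most $2\Delta-2$. Choose a balanced orientation, so that all indegrees and outdegrees are at most $\Delta-1$. Define a network $G(\Gamma)$ with a link $x_iy_i$ for each vertex $i$ of $\Gamma$, and a link $x_iy_j$ for each arc $i\to j$. This network is bipartite and has maximum degree at most $\Delta$.

Give demand $1$ to the links $x_iy_i$ and demand $0$ to the rest. The links $x_iy_i$ and $x_jy_j$ interfere exactly when $i$ and $j$ are adjacent. Thus $T^*(\tau)$ is the fractional chromatic number $\chi_f(\Gamma)$.

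**Theorem 4.** *For every $\Delta\ge1$, $B_1(\Delta)=2\Delta-1$.*

*Proof:* Take $\Gamma$ to be complete on $2\Delta-1$ vertices. Every ball of radius $1$ in $G(\Gamma)$ is a star with one link of positive demand. Hence $T_1^*(\tau)=1$ and $T^*(\tau)=2\Delta-1$.

For the reverse inequality, consider any network and any $\tau$. Every load is at most $T_1^*(\tau)$. For $e=uv$, let $A$ be the set of nodes adjacent to $u$ or $v$. Then $|A|\le2\Delta$ and $u\in A$. Every link of $N[e]$ meets $A\setminus\{u\}$, since a link at $u$ has its other endpoint there. Hence $\tau(N[e])\le(2\Delta-1)T_1^*(\tau)$, and Lemma 3(a) applies. ∎

For $\Delta=2$, this construction is the $6$-cycle example of [9].

**Theorem 5.** *For all $d\ge1$ and $\Delta\ge3$,*
$$B_d(\Delta)\ge\frac{\Delta-1}{2\ln(2\Delta-2)}.$$

*Proof:* Bollobás [5] proved that for every $r\ge4$ there are graphs of maximum degree at most $r$ and arbitrarily large girth in which every independent set contains at most a fraction $2\ln r/r$ of the vertices. Let $\Gamma$ be such a graph with $r=2\Delta-2$ and girth greater than $2d+1$. Then $T^*(\tau)\ge r/(2\ln r)$ in $G(\Gamma)$.

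If $x_jy_j$ lies in the ball of radius $d$ around $x_i$ or $y_i$, then $j$ is within distance $d$ of $i$ in $\Gamma$. These vertices $j$ induce a forest, so $T_d^*(\tau)\le2$. ∎

### 4.3. Upper Bounds

**Theorem 6.** *There is an absolute constant $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and $d\ge2$,*
$$B_d(\Delta)\le\frac{\Delta}{(\ln\Delta)^{1/10}}.$$

**Definition 7.** A demand vector is *locally feasible* if its restriction to $N[e]$ is feasible for every link $e$.

Local feasibility is preserved when demands are decreased. It implies that every load is at most $1$, and therefore that $\tau(N[e])\le2\Delta$.

The main step is the following proposition, proved in Section 4.4.

**Proposition 8.** *Let $\Delta$ be sufficiently large and put $m=\lfloor(\ln\Delta)^{2/19}\rfloor$. The support of every locally feasible $\tau$ contains an induced matching of size at least $m|\tau|/(4\Delta)$.*

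The next lemma converts large induced matchings into a short schedule.

**Lemma 9.** *Let $D>0$ and $g\ge1$. Suppose that $\tau(N[e])\le D$ for all $e$, and that every $F\subseteq L$ contains an induced matching of size at least $g\tau(F)/D$. Then $T^*(\tau)\le24\lceil\log_2(2g)\rceil D/g$.*

*Proof:* By linear programming duality, there is $z:L\to\mathbb R_{\ge0}$ with $\sum_e z(e)\tau(e)=T^*(\tau)$ and $z(I)\le1$ for every induced matching $I$.

Put $q=\lceil\log_2(2g)\rceil$. Round each positive value of $z$ down to a power of $2$. Keep the residue class of exponents modulo $q$ that contributes most to $\sum z\tau$, and set the other values to zero. The new $z$ satisfies
$$Y:=\sum_e z(e)\tau(e)\ge\frac{T^*(\tau)}{2q},$$
and its distinct positive values differ by a factor of at least $2g$.

Let $N^+(e)=\{f\in N[e]:z(f)>z(e)\}$. Then
$$\sum_e z(e)\tau(e)\,\tau(N^+(e))\le\sum_f\frac{z(f)}{2g}\,\tau(f)\,D=\frac{YD}{2g}.$$
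Hence the set $F$ of links with $z(e)>0$ and $\tau(N^+(e))\le D/g$ contributes at least $Y/2$ to $\sum z\tau$.

Start with $A=\emptyset$ and process the positive values $\zeta$ of $z$ in increasing order. Reject a link $f\in F$ of value $\zeta$ if $z(A\cap N[f])>\zeta/2$. Let $F_\zeta$ be the set of remaining links of $F$ of value $\zeta$. Add to $A$ an induced matching in $F_\zeta$ of size at least $g\tau(F_\zeta)/D$.

At the end, the links of $F$ that were not rejected contribute at most $z(A)D/g$ to $\sum z\tau$. The rejected links contribute at most
$$2\sum_{e\in A}z(e)\,\tau(N^+(e))\le\frac{2z(A)D}{g}.$$
Thus $Y\le6z(A)D/g$.

Delete from $A$ every link that interferes with a link of $A$ of larger value. By the rejection rule, this removes $z$-weight at most $z(A)/2$. What remains is an induced matching, so $z(A)\le2$. Therefore $T^*(\tau)\le2qY\le24qD/g$. ∎

*Proof of Theorem 6:* It suffices to treat $d=2$. Scale $\tau$ so that $T_2^*(\tau)=1/2$. Every link of $N[uv]$ lies in $G_u^2$ or $G_v^2$, so $\tau$ is locally feasible.

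Apply Proposition 8 to each restriction of $\tau$, and then Lemma 9 with $D=2\Delta$ and $g=m/2$. This gives
$$\frac{T^*(\tau)}{T_2^*(\tau)}\le\frac{192\lceil\log_2m\rceil\,\Delta}{m}.$$
Since $2/19>1/10$, the theorem follows. ∎

**Corollary 10.** *If $\Delta\ge\Delta_0$ and $T^*(G_v^2,\tau)\le(\ln\Delta)^{1/10}/\Delta$ at every node $v$, then $\tau$ is feasible.*

### 4.4. Induced Matchings in Locally Feasible Networks

The first lemma reweights a feasible vector so that few pairs of links interfere. The bound on the multipliers depends on the average load at a node and not on the individual demands. Products such as $\sigma U$ are pointwise.

**Lemma 11.** *Let $0<\eta<1/2$ and $R>1$, and put*
$$k=\lceil8\eta^{-2}\ln R\rceil,\qquad K=R^k/\eta.$$
*Let $\sigma\ne0$ be feasible, and suppose that the links in its support have $n\le R\eta|\sigma|$ endpoints in total. Then there is a random function $U$ from the support of $\sigma$ to $[0,K]$ such that $\mathbb E\,U(e)\le1$ for each $e$, and*
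$$\mathbb E|\sigma U|\ge(1-2\eta)|\sigma|,\qquad \mathbb E\,Q(\sigma U)\le\eta^2|\sigma|^2+8|\sigma|.$$

*Proof:* Put $s=|\sigma|$, and let $\mu$ be a distribution on induced matchings with marginals $\sigma$. Call $I$ *large* if $|I|\ge\eta s$. Then
$$s':=\sum_{I\text{ large}}\mu(I)|I|\in[(1-\eta)s,\,s].$$
Draw a large $I$ with probability $\mu(I)|I|/s'$. Given $I$, draw independent pairs $(e_i,z_i)$, where $e_i$ is uniform in $I$ and $z_i$ is a uniform endpoint of $e_i$. For every link $e$,
$$s'\Pr[e_i=e]\le\sigma(e).\tag{1}$$

Let $H_t$ be the entropy of $z_{t+1}$ conditional on $z_1,\dots,z_t$. Then $H_0\le\ln n$, and conditioning further on $I$ shows that $H_k\ge\ln(\eta s)$. So some $t\in\{0,\dots,k-1\}$ satisfies
$$H_t-H_{t+1}\le\frac{\ln R}{k}\le\frac{\eta^2}{8}.$$

Put $Z=(z_1,\dots,z_t)$. Let $\mathbf P$ be the law of $(Z,z_{t+1},z_{t+2})$, and let $\mathbf P'$ be the law obtained by making the last two coordinates conditionally independent given $Z$. By exchangeability, $H_t-H_{t+1}$ is the relative entropy $D(\mathbf P\|\mathbf P')$.

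Let $A$ be the event that the last two coordinates are equal or adjacent. Since $I$ is induced, $A$ occurs in the original experiment exactly when $e_{t+1}=e_{t+2}$. Hence $\mathbf P(A)=\mathbb E[1/|I|]\le1/s'$. Apply the Gibbs variational inequality
$$D(\mathbf P\|\mathbf P')\ge\mathbb E_{\mathbf P}\,\phi-\ln\mathbb E_{\mathbf P'}\exp\phi$$
with $\phi=-\mathbf 1_A$. It gives $\eta^2/8\ge\mathbf P'(A)/2-\mathbf P(A)$, so $\mathbf P'(A)\le\eta^2/4+2/s'$.

Define $\sigma^Z(e)=s'\Pr[e_{t+1}=e\mid Z]$. If $f\in N[e]$, at least one of the four choices of endpoints gives equal or adjacent nodes. Therefore
$$\mathbb E\,Q(\sigma^Z)\le4s'^2\,\mathbf P'(A)\le\eta^2s^2+8s.$$

Call a value of $Z$ *rare* if its probability is less than $\eta n^{-t}$. The rare values have total probability at most $\eta$. Set $U=0$ on rare values, and $U=\sigma^Z/\sigma$ otherwise. The three expectation bounds follow from (1), the identity $|\sigma^Z|=s'$, and the last display.

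Finally, given $I$, the sequence $Z$ is independent of $e_{t+1}$, and each of its values has probability at most $(\eta s)^{-t}$. Bayes' rule and (1) now give $U(e)\le(n/(\eta s))^t/\eta\le K$. ∎

Proposition 8 is proved by an exchange argument. A small random part of a maximum induced matching is removed. The links freed by this removal are rare, so their weights are increased to compensate. The difficulty is that interfering links tend to be freed together. Two rounds of reweighting control this correlation, and Lemma 3 then supplies more links than were removed.

*Proof of Proposition 8:* Define
$$\eta=\frac1{m\ln m},\qquad a_1=\eta^{m+1},\qquad M=(\eta a_1)^{-m},\qquad a_2=\frac\eta M,$$
$$\gamma=\eta\left(\frac{a_2}{m}\right)^m,\qquad R=\frac{M}{\gamma\eta}.$$
Let $K$ be as in Lemma 11, and put $\Lambda=2^mK/\eta$ and $\varepsilon=\Lambda^{-3}$. Then
$$\ln M=O(m^2\ln m),\qquad\ln R=O(m^3\ln m),\qquad\ln(1/\varepsilon)=O(m^8\ln^4m).$$
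Since $\ln\Delta\ge m^{19/2}$, for large $\Delta$ it follows that
$$4M^2\le\Delta,\qquad 8M\,2^m\eta^{-2}\varepsilon^{-m}\le\Delta.\tag{2}$$

**Step 1: The exchange.** Let $P$ be a largest induced matching in the support of $\tau$, and suppose that $|P|<m|\tau|/(4\Delta)$. The *blockers* of a link $e$ are the members of $b(e)=P\cap N[e]$. They satisfy
$$\sum_e\tau(e)|b(e)|=\sum_{p\in P}\tau(N[p])\le2\Delta|P|<\frac{m|\tau|}{2}.$$
Let $\sigma$ be the restriction of $\tau$ to the links with at most $m$ blockers, and put $s=|\sigma|$. Then $s\ge|\tau|/2>0$, so
$$|P|<\frac{ms}{2\Delta}.\tag{3}$$
From now on, $e$ and $f$ range over the support of $\sigma$.

Suppose that $S\subseteq P$, and that $w'$ is a nonnegative vector supported on links $e$ with $b(e)\subseteq S$. Any induced matching $J$ in the support of $w'$ is disjoint from $P\setminus S$, and $(P\setminus S)\cup J$ is an induced matching. Hence $|J|\le|S|$. By Lemma 3(b),
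$$|S|\ge2t|w'|-t^2Q(w')\qquad\text{for all }t\ge0.\tag{4}$$
The remaining steps construct a random pair $(S,w')$ that contradicts (4).

**Step 2: One-sided blockers.** For $p\in P$, let $\sigma_p$ be the restriction of $\sigma$ to $N[p]$, and let $\ell_p(x)$ be its load at $x$. Say that $p$ is *near* $x$ if $\ell_p(x)\ge a_2$.

A blocker $p$ of $e$ is *two-sided* for $e$ if it is near both endpoints, and *one-sided* otherwise. In the one-sided case, let $x(e,p)$ be an endpoint of $e$ that maximizes $\ell_p$. Then $p$ is *heavy* for $e$ if $\ell_p(x(e,p))\ge a_1$, and *light* otherwise.

For each $p$, choose a Bernoulli variable $\chi_p$ of mean $\eta$ and a random induced matching $I_p$ with marginals $\sigma_p$. All these choices are independent. The matching $I_p$ exists by local feasibility, and it covers a node $x$ with probability $\ell_p(x)$.

For a one-sided blocker $p$ of $e$, define
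$$W_{e,p}=\begin{cases}\dfrac{\chi_p}{\eta}&\text{if $p$ is light for $e$},\\[3mm]\dfrac{\chi_p}{\eta}\cdot\dfrac{\mathbf 1[I_p\text{ covers }x(e,p)]}{\ell_p(x(e,p))}&\text{if $p$ is heavy for $e$}.\end{cases}$$
Let $W_e$ be the product of these factors. Put $w(e)=\sigma(e)W_e$ and $S_1=\{p:\chi_p=1\}$. Then $\mathbb E\,W_e=1$ and $W_e\le M$. If $w(e)>0$, every one-sided blocker of $e$ lies in $S_1$.

It will be shown that
$$\mathbb E\,Q(w)\le11\Delta s.\tag{5}$$
For each ordered pair $(e,f)$ with $f\in N[e]$, fix endpoints $x\in e$ and $y\in f$ that are equal or adjacent. Give the pair mass $\sigma(e)\sigma(f)$.

For any $a>0$, the pairs having a common blocker $p$ with $\min\{\ell_p(x),\ell_p(y)\}<a$ have total mass at most
$$4m\Delta as.\tag{6}$$
Indeed, given $e$, there are at most $m$ choices of $p$ and $2\Delta$ choices of $y$. The links $f\in N[p]$ at $y$ have total weight $\ell_p(y)$. So the pairs with $\ell_p(y)<a$ have mass at most $2m\Delta as$, and the other case is symmetric.

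Let $X$ be the set of blockers that are one-sided for both $e$ and $f$. There are three cases.

* *$X$ is empty.* Then $W_e$ and $W_f$ are independent. These pairs contribute at most $Q(\sigma)\le2\Delta s$ to $\mathbb E\,Q(w)$.

* *$X$ is nonempty, and no member is heavy for both links.* Then $\mathbb E[W_eW_f]=\eta^{-|X|}\le\eta^{-m}$. Some common blocker is light for $e$ or $f$, so (6) applies with $a=a_1$. The contribution is at most $4m\eta\Delta s\le4\Delta s$.

* *Some $p\in X$ is heavy for both links.* Fix one such $p$. If $\min\{\ell_p(x),\ell_p(y)\}<a_2$, use $\mathbb E[W_eW_f]\le M$ and (6). These pairs contribute at most $4m\eta\Delta s\le4\Delta s$.

  Otherwise $p$ is near both $x$ and $y$. Since $p$ is one-sided for both links, $x=x(e,p)$ and $y=x(f,p)$. The pairs with $x=y$ have mass at most $2s$ and contribute at most $2Ms$. If $x\ne y$, then $W_eW_f\ne0$ requires $I_p$ to cover the adjacent nodes $x$ and $y$, which forces $xy\in I_p$. Thus $\mathbb E[W_eW_f]\le M^2\sigma(xy)$. As all loads are at most $1$, these pairs contribute at most
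  $$M^2\sum_e\sigma(e)\sum_{x\in e}\ \sum_{y:\,xy\in L}\sigma(xy)\sum_{f\ni y}\sigma(f)\le2M^2s.$$

Adding the contributions and using (2) proves (5).

**Step 3: Grouping the two-sided blockers.** Fix the outcome of Step 2. Put
$$S_2=\{p\in P:w(N[p])>\Delta/\eta\},$$
and let $b'(e)$ be the set of two-sided blockers of $e$ outside $S_2$. For nonempty $C\subseteq P\setminus S_2$, define
$$h(C)=w(\{e:C\subseteq b'(e)\}),\qquad u(C)=\begin{cases}1&\text{if }|C|=1,\\ \eta h(C)/\Delta&\text{if }|C|\ge2.\end{cases}$$
Then $h(C)\le\Delta/\eta$ and $u(C)\le1$.

For each $e$ with $w(e)>0$, choose a partition $\Pi(e)$ of $b'(e)$ that maximizes $\prod_{C\in\Pi(e)}\bigl(\varepsilon u(C)\bigr)$. All the factors are positive. Splitting a part into singletons cannot increase the product, so
$$u(C)\ge\varepsilon^m\qquad\text{for }C\in\Pi(e).\tag{7}$$
Merging $j\ge2$ distinct parts $C_1,\dots,C_j$ cannot increase it either, so
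$$h(C_1\cup\dots\cup C_j)\le\frac\Delta\eta\,\varepsilon^{j-1}\prod_{i=1}^j u(C_i).\tag{8}$$

A *group* is a set that occurs in some $\Pi(e)$. For a group $C$, let $w_C$ be the restriction of $w$ to the links with $C\in\Pi(e)$. Note that $\sum_C|w_C|\le m|w|$.

Let $n_C$ be the number of nodes to which every member of $C$ is near. Both endpoints of every link in the support of $w_C$ are among these nodes. Call $C$ *thin* if $|w_C|<\gamma n_C$.

To bound the weight of the thin groups, let $r_x$ be the number of members of $P$ near $x$, and let $\ell(x)\le1$ be the load of $\sigma$ at $x$. Then
$$r_xa_2\le\sum_p\ell_p(x)\le m\,\ell(x).$$
A group is nonempty and has at most $m$ members. Hence $x$ is counted in $n_C$ for at most $r_x^m\le(m/a_2)^m\ell(x)$ groups. Since $\sum_x\ell(x)=2s$,
$$\sum_{C\text{ thin}}|w_C|\le\gamma\sum_Cn_C\le2\eta s.\tag{9}$$

**Step 4: The second reweighting.** Write $\mathbb E'$ for expectation with the outcome of Step 2 fixed.

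Suppose that $C$ is not thin. For any $p\in C$, the vector $w_C/M$ is at most $\sigma_p$, so it is feasible. Also $n_C\le|w_C|/\gamma=R\eta|w_C/M|$. Lemma 11 therefore gives a random function $U_C$ with values in $[0,K]$ such that $\mathbb E'U_C(e)\le1$ and
$$\mathbb E'|w_CU_C|\ge(1-2\eta)|w_C|,\qquad \mathbb E'Q(w_CU_C)\le\eta^2|w_C|^2+8M|w_C|.\tag{10}$$
For a thin group, put $U_C=0$.

For every group $C$, let $\xi_C$ be a Bernoulli variable of mean
$$\pi_C=\max\left\{\frac{\eta|w_C|}{\Delta},\ \eta2^{-m}u(C)\right\}\in(0,1].$$
Choose all the $\xi_C$ and $U_C$ independently. Let $S_3$ be the union of the groups with $\xi_C=1$, and define
$$S=S_1\cup S_2\cup S_3,\qquad w'(e)=w(e)\prod_{C\in\Pi(e)}\frac{\xi_CU_C(e)}{\pi_C},$$
with $w'(e)=0$ when $w(e)=0$. If $w'(e)>0$, then $b(e)\subseteq S$. Thus (4) holds for every outcome.

For numbers $y_i\in[0,1]$, one has $\prod y_i\ge1-\sum(1-y_i)$. Together with (9) and (10), this gives
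$$\mathbb E'|w'|\ge(1-2\eta m)|w|-2\eta s.\tag{11}$$

To estimate $\mathbb E'Q(w')$, classify the pairs $(e,f)$ by the number $j$ of groups common to $\Pi(e)$ and $\Pi(f)$. A group belonging to only one of the two partitions contributes an independent factor of mean at most $1$.

* The pairs with $j=0$ contribute at most $Q(w)$.

* By (10), (7) and (2), the pairs with $j=1$ contribute at most
$$\sum_C\frac{\eta^2|w_C|^2+8M|w_C|}{\pi_C}\le\sum_C|w_C|\left(\eta\Delta+8M2^m\eta^{-1}\varepsilon^{-m}\right)\le2\eta m\Delta|w|\le2\Delta|w|.$$

* Suppose $j\ge2$. Fix $e$ and the set of common groups $\{C_1,\dots,C_j\}\subseteq\Pi(e)$. Each $C_i$ contributes a factor of mean at most $K/\pi_{C_i}\le\Lambda/u(C_i)$. The possible links $f$ have total $w$-weight at most $h(C_1\cup\dots\cup C_j)$. By (8), their contribution is at most
$$w(e)\,\frac\Delta\eta\,\varepsilon^{j-1}\Lambda^j=w(e)\,\frac\Delta\eta\,\Lambda^{3-2j}\le2^{-m}\Delta\,w(e).$$
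There are at most $2^m$ subsets of $\Pi(e)$, so all these pairs contribute at most $\Delta|w|$.

Therefore
$$\mathbb E'Q(w')\le Q(w)+3\Delta|w|.\tag{12}$$

**Step 5: The contradiction.** Each $p\in P$ lies in $S_1$ with probability $\eta$. Since $\mathbb E\,w(N[p])\le2\Delta$, it lies in $S_2$ with probability at most $2\eta$.

A member of $S_2$ belongs to no group. For $p\notin S_2$,
$$\sum_{C\ni p}|w_C|\le w(N[p]),\qquad \sum_{C\ni p}u(C)\le1+2^{m-1}\frac{\eta\,h(\{p\})}{\Delta}\le2^m.$$
The second bound holds because each $b'(e)$ has at most $2^{m-1}$ subsets containing $p$. Hence
$$\Pr[p\in S_3]\le\mathbb E\sum_{C\ni p}\pi_C\le\frac{\eta\,\mathbb E\,w(N[p])}{\Delta}+\eta\le3\eta.$$
By (3),
$$\mathbb E|S|\le6\eta|P|<\frac{3s}{\Delta\ln m}.$$

On the other hand, $\mathbb E|w|=s$. For large $m$, (5), (11) and (12) give $\mathbb E|w'|\ge s/2$ and $\mathbb E\,Q(w')\le14\Delta s$. Taking expectations in (4) with $t=1/(28\Delta)$ yields
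$$\mathbb E|S|\ge\frac{s}{56\Delta}.$$
The two bounds on $\mathbb E|S|$ are incompatible for large $m$. ∎

## 5. Concluding Remarks

For networks of large maximum degree $\Delta$ under 2-hop interference, the worst-case loss is $2\Delta-1$ at radius $1$ and $\Delta/(\ln\Delta)^{\Theta(1)}$ at every larger radius.

The exponent is only located between $1/10$ and $1$. In particular, it remains open whether $B_2(\Delta)=O(\Delta/\ln\Delta)$, which would make the networks of Theorem 5 extremal up to a constant factor. The constant $\Delta_0$ supplied by the proof is very large, so Theorem 6 describes an asymptotic limit and does not give a practical threshold.

The proof uses complete local schedules, in Step 2 and in Lemma 11. It does not decide whether clique constraints alone give a sublinear loss, that is, whether the imperfection ratio appearing in the bound of [9] is always $o(\Delta)$.
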